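# Identifying Functional Data Models with Continuous-Time Hidden States and Arbitrary Random Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies functional data in which a continuous-time hidden Markov chain selects which of several dependent random curves is observed. Yu, Wang and Shi (2025) proved identifiability when the curves are fixed, differentiable and transversal, the number of states is known, and the noise is Gaussian. We allow continuous curves with an arbitrary joint law, an unknown number of states and an unknown centered noise law. The curves need only be distinct at one time point with positive probability. The number of states, the noise law and the transition rates of any irreducible chain are then identifiable, even if the curves are identically distributed. For almost every rate matrix, so are the initial distribution and the entire joint law of the curves. We also give exact criteria for symmetric rate matrices and for fixed curves, and identify all covariance and cross-covariance functions in the Gaussian case.

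**Keywords:** Conditionally dependent data, Continuous-time hidden Markov model, Cross-covariance, Gaussian process, Nonparametric identifiability

## 1 Introduction

Densely recorded signals often pass through several regimes. A natural model attaches a curve to each regime and lets a hidden process decide which curve is visible; see, e.g., Ghahramani and Hinton (2000) and de Souza and Heckman (2014). Motivated by gait data, Yu et al. (2025) proposed a functional regression model with varying structures (FRVS). Its hidden process is a continuous-time Markov chain, and its curves form a multivariate Gaussian process (GP).

Theorem 1 of Yu et al. (2025) gives identifiability for an irreducible chain with a known number of states and differentiable curves satisfying
$$
\|f_m(t)-f_h(t)\|^2+\|f_m'(t)-f_h'(t)\|^2\neq0\quad\text{for all }t\text{ and }m\ne h. \tag{1}
$$
In its proof the curves are fixed means of Gaussian densities, so the observations are independent given the states. The theorem therefore does not cover the covariance structures that arise when the random curves are integrated out.

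Other identifiability results do not apply directly to this case. Allman et al. (2009), Gassiat et al. (2016) and Alexandrovich et al. (2016) treat hidden Markov models (HMMs) with conditionally independent observations, as do Suherlan et al. (2026) for sequences of curves. Balsells-Rodas et al. (2026) and Hulsman et al. (2026) allow conditional dependence in discrete time, with finitely many lags and linearly independent transition densities. Random curves can have unlimited memory, and different states can have the same law. Moreover, only one curve is visible at a time, so it is not evident that their joint law can be recovered at all.

This paper has three contributions. (1) We identify the number of states and the transition rates for arbitrary continuous random curves that are distinct somewhere with positive probability. For almost every rate matrix we identify the whole model. (2) For curves that never coincide on an interval, we determine exactly which rate matrices give identifiability up to their own symmetries. We also treat Gaussian curves for every irreducible chain. (3) For fixed curves, we replace (1) by distinctness at a single time point, and find the necessary and sufficient condition for almost every rate matrix.

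Section 2 sets up the model and Section 3 explains the main device. The theorems are stated in Section 4. Section 5 gives counterexamples, Section 6 treats the convolution GP, and Section 7 concludes. Proofs of the theorems occupy the appendices.

## 2 Functional Regression Model with Switching Random Curves

### 2.1 The Model

For $t\in\mathcal T=(0,1)$, let
$$
y(t)=X(t)+\epsilon(t),\qquad X(t)=f_{z(t)}(t), \tag{2}
$$
where the following three components are independent.

- The process $z$ is a right-continuous Markov chain on $[M]=\{1,\dots,M\}$, with rate matrix $Q=(q_{mh})$ and $z(0)\sim\boldsymbol\pi$. We write $P(t)=\exp(tQ)$ and $p(t)^T=\boldsymbol\pi^TP(t)$.
- The curves $f=(f_1,\dots,f_M)$ are continuous random functions from $\mathcal T$ to $\mathbb R^d$, with joint law $\Lambda$.
- The errors at distinct times are independent, with a common law $\nu$ of mean zero.

The parameter is $\Theta=(M,Q,\boldsymbol\pi,\Lambda,\nu)$, and we call $X$ the *signal*. Fixed curves correspond to a point mass $\Lambda$, and the FRVS model to a Gaussian $\Lambda$.

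We say that $f(t)$ is *separated* if its $M$ entries are pairwise distinct. The following conditions will be used.

- **(C1)** $Q$ is irreducible.
- **(C2)** For some $t\in\mathcal T$, $f(t)$ is separated with positive probability.
- **(C3)** Almost surely, no two curves coincide on a nonempty open interval.

Under (C3) the separated times almost surely form a dense open set, so (C3) implies (C2).

Let $e_m$ be the $m$-th unit vector, $D_m=e_me_m^T$ and $D_A=\sum_{m\in A}D_m$. A set $A\subset[M]$ is *nontrivial* if $A\ne\emptyset,[M]$.

### 2.2 Equivalent Models

Two models $\Theta$ and $\tilde\Theta$ are *equivalent* if they give $y$ the same finite-dimensional distributions. For a permutation $\tau$, define $\Pi_\tau e_m=e_{\tau(m)}$ and
$$
Q^\tau=\Pi_\tau^TQ\Pi_\tau,\qquad \boldsymbol\pi^\tau=\Pi_\tau^T\boldsymbol\pi,\qquad f^\tau=(f_{\tau(1)},\dots,f_{\tau(M)}).
$$
Let $\Lambda^\tau$ be the law of $f^\tau$. The *relabeling* $(M,Q^\tau,\boldsymbol\pi^\tau,\Lambda^\tau,\nu)$ has hidden chain $\tau^{-1}z$ and is equivalent to $\Theta$.

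The symmetries of $Q$ form the group $\Gamma=\{\gamma:Q^\gamma=Q\}$. Relabeling by a uniform random element of $\Gamma$ changes neither $Q$ nor $y$. Hence the law of $y$ depends on $(\boldsymbol\pi,\Lambda)$ only through the *symmetrized law*
$$
\mathcal L=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\boldsymbol\pi^\gamma\otimes\Lambda^\gamma .
$$
When $\Gamma$ is trivial, this is simply $\boldsymbol\pi\otimes\Lambda$.

## 3 Jump-Based Scheme for Recovering the Inactive Curves

Suppose that the chain visits every state within a very short time and then returns to where it started. During such a *tour*, the signal displays the values of all the curves. Rare excursions of a hidden walk play a similar role in scenery reconstruction (Matzinger and Rolles 2003).

The difficulty is that tours give a biased sample. Tours of a given length occur with an intensity $a_m$ that depends on the unknown current state $m$. However, $n$ successive tours have intensity $a_m^n$. A polynomial without constant term that equals one at every $a_m$ therefore gives a signed combination of tours with no bias.

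To state the outcome, let $v(t)$ list the entries of $f(t)$ in lexicographic order when $f(t)$ is separated, and put $U(t)=(v(t),X(t))$. Otherwise put $v(t)=U(t)=\dagger$, an extra symbol.

**Proposition 1.** *If two equivalent models satisfy (C1) and (C2), then $\tilde M=M$, $\tilde\nu=\nu$, and $U$ and $\tilde U$ have the same finite-dimensional distributions.*

See Appendix A for the proof. We may thus argue as if all the curves were observed, without labels, whenever they are separated.

## 4 Theoretical Results

### 4.1 Model Identifiability

For $A\subset[M]$, put
$$
K_A=D_AQD_{A^c}+D_{A^c}QD_A,\qquad J_A=D_A-D_{A^c}.
$$
Suppose that all rates $q_{mh}$, $m\ne h$, are positive and that $A$ is nontrivial. Then $K_A$ is nonnegative and irreducible. Let $\lambda_A$ be its Perron root. Let $\alpha_A$ and $\beta_A$ be its positive left and right eigenvectors, normalized by $\alpha_A^T\mathbf 1=\alpha_A^T\beta_A=1$. Consider the following condition.

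- **(G1)** All rates are positive and $\Gamma$ is trivial. For every nontrivial $A$, we have $\alpha_A^TJ_A\mathbf 1\neq0$, and $\lambda_A$ is not an eigenvalue of any $K_B$ with $B\notin\{A,A^c\}$.

For $M=2$, (G1) says that $q_{12}$ and $q_{21}$ are positive and different.

**Theorem 1.** *Let $\Theta$ and $\tilde\Theta$ be equivalent models satisfying (C1) and (C2).*

*(a) We have $\tilde M=M$, $\tilde\nu=\nu$ and $\tilde Q=Q^\tau$ for some permutation $\tau$.*

*(b) If $Q$ satisfies (G1), then $\tilde\Theta$ is a relabeling of $\Theta$. For each $M$, (G1) holds for Lebesgue-almost every rate matrix.*

The two parts are proved in Appendices B and C.

**Remark 1.** The curves may be nowhere differentiable, have no moments, depend on one another in any way, and coincide on random intervals. They may also be independent copies of one process.

### 4.2 Identifiability for Every Irreducible Chain

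When $Q$ has symmetries, the most that can be identified is $\mathcal L$. The next theorem says when this is achieved. It uses the following weak form of (1), which is automatic for curves that never meet.

- **(T)** Whenever $f_m(t)=f_h(t)$ with $m\neq h$, both curves are differentiable at $t$ and $f_m'(t)\ne f_h'(t)$.

**Theorem 2.** *Let two equivalent models satisfy (C1) and (C3), and label them so that $\tilde Q=Q$. Then $\tilde{\mathcal L}=\mathcal L$ in each of the following cases:*

*(a) the matrices $\Pi_\gamma$, $\gamma\in\Gamma$, are linearly independent;*

*(b) the curves satisfy (T) almost surely in both models.*

*Conversely, suppose that an irreducible $Q$ violates (a). Then for every $\boldsymbol\pi$ there are two equivalent models with this $Q$ and $\boldsymbol\pi$, whose curves are infinitely differentiable and satisfy (C3), such that $\tilde{\mathcal L}\neq\mathcal L$.*

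Yu et al. (2025) take the initial state to be nonrandom. Under that convention there is a simple exact criterion.

**Corollary 1.** *Consider the class of models that satisfy (C1) and (C3) and have a nonrandom initial state. Fix $Q$ and let $z(0)=1$. The model is identifiable in this class, up to relabeling, for every admissible $\Lambda$ if and only if the identity is the only element of $\Gamma$ that fixes state 1.*

Both results are proved in Appendix D, except for the converse in Theorem 2, which is Section 5.1.

### 4.3 Identifiability of the Covariance Structures

For Gaussian curves, symmetries of $Q$ do not prevent us from identifying $\Lambda$ itself. Write $\Gamma_0=\{\gamma\in\Gamma:\Lambda^\gamma=\Lambda\}$.

**Theorem 3.** *Suppose that in each of two models (C1) holds, $f$ is a GP with continuous paths, and*
$$
\mathrm E\|f_m(t)-f_h(t)\|^2>0\quad\text{for all }t\in\mathcal T\text{ and }m\ne h. \tag{3}
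$$
*The models are equivalent if and only if, after a relabeling,*
$$
(\tilde M,\tilde Q,\tilde\Lambda,\tilde\nu)=(M,Q,\Lambda,\nu)\qquad\text{and}\qquad\sum_{\gamma\in\Gamma_0}\tilde{\boldsymbol\pi}^\gamma=\sum_{\gamma\in\Gamma_0}\boldsymbol\pi^\gamma .
$$
*In particular, all mean, covariance and cross-covariance functions are identifiable. If both initial states are nonrandom, equivalent models are relabelings of each other.*

Appendix E contains the proof. The kernels need not be stationary, parametric or different across states.

### 4.4 Identifiability of Fixed Curves

We now return to fixed curves, the setting of Theorem 1 in Yu et al. (2025). Part (b) below uses the following condition.

- **(G2)** All rates are positive. For every nontrivial $A$, the identity and the matrices $P(t)D_AP(-t)$, $t\in\mathbb R$, generate the algebra of all $M\times M$ matrices.

**Theorem 4.** *Consider models with fixed continuous curves.*

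*(a) Suppose that in each of two models every state can be reached from the support of the initial distribution. Suppose that $f(t)$ is separated for some $t$, and that either the same is true of $\tilde f$ or $\tilde M\le M$. If the models give the same law to $(y(s),y(t))$ for all $s<t$, then $\tilde\Theta$ is a relabeling of $\Theta$.*

*(b) Condition (G2) holds for almost every $Q$. Under (G2), $\Theta$ is identifiable up to relabeling among models with at most $M$ states if and only if $f_1,\dots,f_M$ are pairwise distinct as functions.*

See Appendix F for the proof.

**Remark 2.** Condition (1) makes the meeting times isolated, so part (a) contains Theorem 1 of Yu et al. (2025). It also uses pairs of observations in place of triples. In part (b) there need not be any time at which all the curves are separated.

## 5 Counterexamples

Three scenarios show the role of the conditions. We take $d=1$, which suffices.

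### 5.1 Scenario 1: Symmetric Rates

Suppose that $\sum_{\gamma\in\Gamma}c_\gamma\Pi_\gamma=0$ with $c\neq0$. Applying this matrix to $\mathbf 1$ gives $\sum_\gamma c_\gamma=0$. After rescaling, the positive and negative parts $c^+$ and $c^-$ are therefore probability vectors with disjoint supports.

Put $b(t)=\exp\{-(t-1/2)^{-2}\}$, with $b(1/2)=0$. Draw $\gamma$ from $c^+$ in the first model and from $c^-$ in the second, and set
$$
f_m(t)=m\,b(t)\quad(t\le1/2),\qquad f_m(t)=\gamma(m)\,b(t)\quad(t>1/2).
$$
The signal is $b(t)z(t)$ up to time $1/2$ and $b(t)\gamma(z(t))$ afterwards. Given $z$ on $[0,1/2]$, the process $\gamma(z(t))$, $t\geq 1/2$, is a Markov chain with rate matrix $Q$ and starting law $\sum_\gamma c^\pm_\gamma\Pi_\gamma e_{z(1/2)}$. This law is the same for both signs, so the models are equivalent.

The unlabeled set $\{f_1,\dots,f_M\}$ determines $\gamma$, so $\mathcal L$ and $\tilde{\mathcal L}$ are mutually singular. The smallest example has $M=3$, equal rates and $c_\gamma=\operatorname{sign}(\gamma)$.

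### 5.2 Scenario 2: Identical Curves

Suppose that all rates are positive and $f_a\equiv f_b$ for some $a\ne b$. We use the similarity transformation of Kienker (1989). Let $N=e_a(e_b-e_a)^T$ and $L=I+\eta N$ for small $\eta>0$. The matrix $L$ is stochastic and commutes with every $\operatorname{diag}(\phi(f_m(t)))$. Hence the rate matrix $L^{-1}QL$ and the initial distribution $L^T\boldsymbol\pi$ define an equivalent model.

Since $(QN-NQ)_{ba}=-q_{ba}\neq0$, the new rate matrix differs from $Q$. It tends to $Q$ as $\eta\to0$, so for small $\eta$ it is none of the finitely many $Q^\tau$.

### 5.3 Scenario 3: Distinct Curves That Are Never Separated

Take the states $(a,b)\in\{-1,1\}^2$, a uniform $\boldsymbol\pi$, and
$$
f_{(a,b)}(t)=a\,(1/2-t)_++b\,(t-1/2)_+ .
$$
Let each coordinate flip alone at rate $1-c$, and let both flip together at rate $c\in(0,1)$. The signal shows the first coordinate before time $1/2$ and the second afterwards. These two pieces are independent stationary two-state chains with flip rate one, whatever the value of $c$. Thus (G2) cannot be omitted from Theorem 4(b).

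## 6 Application to the Convolution GP

Yu et al. (2025) use centered curves $f_m=\xi_m+\eta_m$. The $\xi_m$ are driven by one common white noise, and each $\eta_m$ by its own. At lag $u$ the kernels are
$$
k_{mm}(u)=\sqrt\pi\sum_{i=0}^1\frac{\upsilon_{mi}^2}{\sqrt{A_{mi}}}\,e^{-A_{mi}u^2/4},\qquad
k_{mh}(u)=\frac{\sqrt{2\pi}\,\upsilon_{m0}\upsilon_{h0}}{\sqrt{A_{m0}+A_{h0}}}\,e^{-u^2/\{2(B_{m0}+B_{h0})\}}\quad(m\neq h),
$$
where all hyper-parameters are positive and $B_{mi}=1/A_{mi}$. Condition (3) always holds, because $\operatorname{Var}(f_m(t)-f_h(t))\ge\operatorname{Var}\eta_m(t)>0$. Theorem 3 therefore identifies $M$, $Q$, the noise variance and every $k_{mh}$.

The hyper-parameters can then be read from the kernels. Put $c_m=\upsilon_{m0}B_{m0}^{1/2}$. For $m\ne h$, the kernel $k_{mh}$ determines $B_{m0}+B_{h0}$ and $c_mc_h$.

- If $M\ge3$, these sums and products determine every $B_{m0}$ and $c_m$. Subtracting the common component from $k_{mm}$ gives $A_{m1}$ and $\upsilon_{m1}$. All hyper-parameters are thus identifiable.
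- If $M=2$, the same holds provided that $B_{10}+B_{20}\ne B_{11}+B_{21}$. Indeed, $k_{mm}$ determines the set $\{B_{m0},B_{m1}\}$, and the known sum then selects $B_{10}$ and $B_{20}$. For at least one $m$ we have $B_{m0}\neq B_{m1}$, so $k_{mm}$ gives $c_m$. The product $c_1c_2$ and subtraction give the rest.

The latter inequality holds in Scenarios 1 and 2 of Yu et al. (2025).

## 7 Discussion

Continuous-time switching carries enough information to replace conditional independence. Rapid tours reveal the inactive curves, and the transition rates supply their labels.

Our results concern the law of the response, as would be learned from repeated and densely sampled curves. They use arbitrarily close time points. They do not give estimation rates, or consistency from one trajectory on a bounded interval. Since tours are rare, the proofs are unlikely to yield efficient estimators directly. We also leave open whether Theorem 4(b) has an analogue for random curves that are pairwise distinct but never simultaneously separated.

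## Appendix A Proof of Recovery of the Inactive Curves

We call a quantity *shared* if it has the same value in the two models.

**Lemma 1.** *Equivalent models share $\nu$ and the law of $X$.*

*Proof.* Take distinct $t_i\downarrow t$. Right continuity and the strong law give $n^{-1}\sum_{i\le n}y(t_i)\to X(t)$ almost surely. So $X(t)$ and $\epsilon(t)=y(t)-X(t)$ are measurable functions of countably many values of $y$, and these functions do not depend on the model. ∎

The rest of this appendix, and Appendices B and D, use only the equality of the signal laws. There we let the curves take values in $\mathcal X$, which is either $\mathbb R^d$ or $(\mathbb R^d)^{\mathbb N}$ with a complete metric for the product topology. The second case is needed in Appendix E.

A *walk* of length $\ell\ge0$ is a sequence of states $w=(w_0,\dots,w_\ell)$ with $w_{i-1}\ne w_i$. Its weight is $q(w)=\prod_{i=1}^\ell q_{w_{i-1}w_i}$.

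**Lemma 2.** *Let $t_1<\dots<t_k$ lie in $\mathcal T$ and let $\ell_1,\dots,\ell_k\ge0$. Let $\Psi_j$ be a bounded Borel function on $\mathcal X^{\ell_j+1}$ that vanishes whenever two consecutive arguments are equal. Define random matrices by*
$$
(N_j)_{mh}=\sum_wq(w)\,\Psi_j\big(f_{w_0}(t_j),\dots,f_{w_{\ell_j}}(t_j)\big),
$$
*where the sum is over walks of length $\ell_j$ from $m$ to $h$. Then the following quantity is shared:*
$$
\mathrm E\big[\boldsymbol\pi^TP(t_1)N_1P(t_2-t_1)N_2\cdots P(t_k-t_{k-1})N_k\mathbf 1\big]. \tag{A1}
$$

*Proof.* First suppose that each $\Psi_j$ with $\ell_j\ge1$ has the form $\prod_ig_{ji}(x_{i-1},x_i)$, where the $g_{ji}$ are bounded, continuous and zero on the diagonal. For small $\delta>0$ put
$$
Z_j=\frac{\ell_j!}{\delta^{\ell_j}}\sum_{t_j<s_1<\dots<s_{\ell_j}\le t_j+\delta}\ \prod_{i}g_{ji}\big(X(s_i-),X(s_i)\big).
$$
If $\ell_j=0$, put $Z_j=\Psi_j(X(t_j))$. Only jump times of $X$ contribute to the sum, and these are among the finitely many jump times of $z$. The quantity $\mathrm E\prod_jZ_j$ depends only on the law of $X$, so it is shared.

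Realize $z$ as a chain that moves according to $I+Q/\lambda$ at the points of a Poisson process of rate $\lambda>\max_m|q_{mm}|$. We use the multivariate Mecke formula (Last and Penrose 2017, Theorem 4.4). It states that an expected sum over $n$-tuples of distinct Poisson points equals the integral, against $\lambda^n\,ds$, of the expectation with those points added. Given $f$, a point added at $s$ contributes the matrix
$$
C_{ji}(s)=\big(q_{mh}\,g_{ji}(f_m(s),f_h(s))\big)_{m,h},
$$
because $g_{ji}$ vanishes when $m=h$. Thus $\mathrm E[\prod_jZ_j\mid f]$ is the average, over the ordered times in the $k$ windows, of
$$
\boldsymbol\pi^TP(s_{11})C_{11}(s_{11})P(s_{12}-s_{11})C_{12}(s_{12})\cdots\mathbf 1 .
$$
Here the diagonal matrix $N_j$ is inserted at time $t_j$ if $\ell_j=0$. As $\delta\downarrow0$, continuity of $f$ and bounded convergence show that $\mathrm E\prod_jZ_j$ tends to (A1).

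In general, (A1) is the integral of $\Psi_1\otimes\dots\otimes\Psi_k$ against a finite measure on the set where consecutive arguments differ. The indicator of any open subset of $\mathcal X^2$ that avoids the diagonal is an increasing limit of functions $g$ as above. So the measures of the two models agree on a $\pi$-system that contains the whole space and generates its Borel sets. They are therefore equal. ∎

*Proof of Proposition 1.* By symmetry assume $M\ge\tilde M$. The case $M=1$ is trivial, so let $M\ge2$.

A tour is a closed walk that visits all states. By (C1), in each model every state starts a tour of positive weight. Tours can be repeated, so all these tours can be given a common length $\ell$. Let $a_m>0$ be the total weight of the tours of length $\ell$ from $m$, and define $\tilde a_m>0$ likewise.

Let $\chi(x_0,\dots,x_\ell)$ be the indicator that consecutive arguments differ, that $x_\ell=x_0$, and that exactly $M$ distinct values occur. With $k=1$ and $\Psi_1=\chi$, (A1) equals
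$$
\Pr(f(t_1)\text{ is separated})\sum_mp_m(t_1)a_m
$$
in the first model. By (C2) this is positive for some $t_1$. In the second model (A1) would be zero if $\tilde M<M$. Hence $\tilde M=M$.

Let $\phi_j$ be bounded measurable functions of $U(t_j)$ with $\phi_j(\dagger)=0$, and let $n_j\ge1$. Take
$$
\Psi_j(x_0,\dots,x_{n_j\ell})=\phi_j(v,x_0)\prod_{i=0}^{n_j-1}\chi(x_{i\ell},\dots,x_{(i+1)\ell}),
$$
where $v$ is the ordered list of the distinct values among $x_0,\dots,x_\ell$. If $f(t_j)$ is not separated, then $N_j=0$. If it is separated, the contributing walks are the concatenations of $n_j$ tours, and
$$
N_j=\operatorname{diag}\big(a_m^{n_j}\,\phi_j(v(t_j),f_m(t_j))\big).
$$
Lemma 2 therefore shows that
$$
\mathrm E\prod_{j=1}^ka_{z(t_j)}^{n_j}\,\phi_j(U(t_j)) \tag{A2}
$$
is shared. The polynomial
$$
1-\prod_m(1-x/a_m)(1-x/\tilde a_m)=\sum_{n\ge1}c_nx^n
$$
equals one at every $a_m$ and every $\tilde a_m$. Multiplying (A2) by $\prod_jc_{n_j}$ and summing shows that $\mathrm E\prod_j\phi_j(U(t_j))$ is shared. Every bounded measurable function is a constant plus a function that vanishes at $\dagger$, which completes the proof. ∎

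## Appendix B Proof of Identifiability for $Q$

From now on $\tilde M=M\ge2$.

**Lemma 3.** *Let $G_1,\dots,G_n$ be distinct irreducible $M\times M$ rate matrices, and let $W_1,\dots,W_n$ be arbitrary $M\times M$ matrices. There is a real noncommutative polynomial $\omega$ with $\omega(G_i,D_1,\dots,D_M)=W_i$ for all $i$.*

*Proof.* We have $D_mG_iD_h=(G_i)_{mh}e_me_h^T$. By irreducibility, evaluation at $(G_i,D_1,\dots,D_M)$ maps the polynomials onto the full matrix algebra. Its kernel is thus a maximal two-sided ideal.

Suppose that the kernels for $i$ and $j$ agree. The two evaluations then differ by an automorphism of the matrix algebra, and every such automorphism is inner. So some invertible $H$ commutes with all $D_m$ and satisfies $G_jH=HG_i$. This $H$ is diagonal and $G_jH\mathbf 1=0$. Irreducibility makes $H$ scalar, whence $i=j$.

The kernels are therefore distinct maximal ideals, and the Chinese remainder theorem gives the result. ∎

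Let $V=(v(t))_{t\in\mathcal T\cap\mathbb Q}$. Fix rational $t_1<\dots<t_k$ in $\mathcal T$, and let $S$ be the event that all $f(t_j)$ are separated. On $S$, define random permutations by
$$
v(t_j)=f^{\sigma_j}(t_j),\qquad \rho_j=\sigma_{j-1}^{-1}\sigma_j\quad(j\ge2).
$$

**Lemma 4.** *For every bounded measurable $H$, all matrices $G_j$ and all indices $a_j,b_j$, the following quantity is shared:*
$$
\mathrm E\Big[H(V)\,\mathbb I\big(S,\ Q^{\sigma_j}=G_j\text{ for all }j\big)\,\pi_{\sigma_1(a_1)}\prod_{j=2}^k(\Pi_{\rho_j})_{b_{j-1}a_j}\Big]. \tag{B1}
$$

*Proof.* On $S$, surround the entries of $v(t_j)$ by closed balls whose radius is one third of their minimum distance. Let $S_\delta\subset S$ be the event that, for every $j$ and every rational $t\in[t_j,t_j+\delta]$, we have $v(t)\ne\dagger$ and $v(t)$ has exactly one entry in each of these balls. This event is determined by $V$, and it increases to $S$ as $\delta\downarrow0$.

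On $S_\delta$, continuity keeps each curve in its own ball throughout $[t_j,t_j+\delta]$. So $\sigma_j^{-1}z(t)$ is the index of the ball that contains $X(t)$, and it can be read from $U$.

Choose times $s_{j1}<\dots<s_{jn_j}$ in $(t_j,t_j+\delta)$ and indices $c_{ji}$. Let $u_{ji}$ be the successive increments of the whole sequence of times, starting from time zero. Apply Proposition 1 to the event that $\sigma_j^{-1}z(s_{ji})=c_{ji}$ for all $j,i$, and condition on $f$. This shows that
$$
\mathrm E\Big[H(V)\,\mathbb I(S_\delta)\,\boldsymbol\pi^T\prod_{j=1}^k\prod_{i=1}^{n_j}\big\{P(u_{ji})D_{\sigma_j(c_{ji})}\big\}\mathbf 1\Big]
$$
is shared for $u$ in a nonempty open set. There are finitely many values of $(\sigma_1,\dots,\sigma_k)$, so this expression is an entire function of $u$. It is therefore shared for all $u$. By differentiating at $u=0$, we may replace each $P(u_{ji})$ by any power of $Q$.

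Now $Q^nD_{\sigma(c)}=\Pi_\sigma(Q^\sigma)^nD_c\Pi_\sigma^T$ and $\sum_cD_c=I$. Taking linear combinations, we find that
$$
\mathrm E\Big[H(V)\,\mathbb I(S_\delta)\,\boldsymbol\pi^T\prod_{j=1}^k\big\{\Pi_{\sigma_j}\,\omega_j(Q^{\sigma_j},D_1,\dots,D_M)\,\Pi_{\sigma_j}^T\big\}\mathbf 1\Big]
$$
is shared for all polynomials $\omega_j$. Apply Lemma 3 to the finite set of all $Q^\tau$ and $\tilde Q^\tau$. Choose $\omega_j$ to take the value $\mathbb I(G=G_j)e_{a_j}e_{b_j}^T$ at each $G$ in this set. Letting $\delta\downarrow0$ gives (B1). ∎

*Proof of Theorem 1(a).* By (C2) and continuity, some rational $t_1$ has $\Pr(S)>0$. Take $k=1$ and $H=1$ in (B1), and sum over $a_1$. Then $\Pr(S,\,Q^{\sigma_1}=G)$ is shared for every $G$. It is positive for some $G$, which must be a relabeling of both $Q$ and $\tilde Q$. Proposition 1 gives the other assertions. ∎

## Appendix C Proof of Identifiability for $\boldsymbol\pi$ and $\Lambda$

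Assume (G1) and relabel so that $\tilde Q=Q$.

*Step 1: the initial distribution.* As $\Gamma$ is trivial, $Q^{\sigma_1}=Q^\tau$ means $\sigma_1=\tau$. By (B1) with $k=1$, the numbers $\Pr(S,\sigma_1=\tau)\,\pi_{\tau(a)}$ are shared. Choose $t_1$ and $\tau$ so that their sum over $a$ is positive. Dividing by this sum gives $\tilde{\boldsymbol\pi}=\boldsymbol\pi$.

*Step 2: walks across a set.* Fix times $t_1<\dots<t_k$ and Borel sets $O_j\subset\mathbb R^d$, and let $A_j=\{m:f_m(t_j)\in O_j\}$.

In Lemma 2, the choice $\ell_j=0$, $\Psi_j=\mathbb I_{O_j}$ gives $N_j=D_{A_j}$. For $\ell\ge1$ and $i\in\{0,1\}$, let $\Psi_j$ be the indicator that $x_0,\dots,x_\ell$ alternate between $O_j$ and its complement, multiplied by $(2\mathbb I_{O_j}(x_\ell)-1)^i$. This gives $N_j=K_{A_j}^\ell J_{A_j}^i$. By multilinearity, (A1) remains shared when each $N_j$ is a linear combination of these matrices with fixed coefficients.

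For nontrivial $B$, let $r_B$ be the multiple of
$$
\frac{\det(xI-K_B)}{x-\lambda_B}\prod_{A\notin\{B,B^c\}}\det(xI-K_A)
$$
that satisfies $r_B(\lambda_B)=1$. It exists by (G1) and the simplicity of the Perron root. It has no constant term, since $K_\emptyset=0$. By the Cayley–Hamilton theorem, $r_B(K_A)$ equals $\beta_B\alpha_B^T$ for $A\in\{B,B^c\}$ and is zero otherwise. We may therefore use
$$
N_j=r_B(K_{A_j})J_{A_j}^i=\psi_{B,i}(A_j)\,R_{B,i}, \tag{C.1}
$$
where
$$
\psi_{B,i}(A)=\mathbb I(A=B)+(-1)^i\,\mathbb I(A=B^c),\qquad R_{B,i}=\beta_B\alpha_B^TJ_B^i .
$$
Put also $\psi_*(A)=\mathbb I(A=[M])$ and $R_*=I$. Then
$$
D_{A_j}=\psi_*(A_j)R_*+\tfrac12\sum_{B\text{ nontrivial}}(\psi_{B,0}+\psi_{B,1})(A_j)\,D_B. \tag{C.2}
$$

*Step 3: nonzero coefficients.* Let $\varpi$ be the stationary distribution of $Q$. As $u\to\infty$,
$$
\alpha_B^TJ_B^iP(u)\beta_{B'}\longrightarrow(\alpha_B^TJ_B^i\mathbf 1)(\varpi^T\beta_{B'})\neq0 .
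$$
So these finitely many analytic functions of $u$ have only countably many zeros. Call $(t_1,\dots,t_k)$ *admissible* if no positive difference of two of the times is such a zero. Admissible tuples are dense, and their subtuples are admissible.

For admissible times and any $R_1,\dots,R_k$ chosen among $R_*$ and the $R_{B,i}$, the number
$$
\kappa=\boldsymbol\pi^TP(t_1)R_1P(t_2-t_1)R_2\cdots R_k\mathbf 1
$$
is nonzero. Indeed, it is either one, or a product of nonzero factors of the forms $\boldsymbol\pi^TP(u)\beta_B$, $\ \alpha_B^TJ_B^iP(u)\beta_{B'}$ and $\alpha_B^TJ_B^i\mathbf 1$.

*Step 4: the joint law.* Take admissible times, and choose each $\psi_j$ among $\psi_*$ and the $\psi_{B,i}$. We show that $\mathrm E\prod_j\psi_j(A_j)$ is shared, by induction on the number of factors $\psi_*$.

In (A1), use $N_j=D_{A_j}$ where $\psi_j=\psi_*$, and use (C.1) elsewhere. By (C.2), the result is $\kappa\,\mathrm E\prod_j\psi_j(A_j)$ plus a linear combination of expectations with fewer factors $\psi_*$. All coefficients depend only on $Q$, $\boldsymbol\pi$ and the times. Since $\kappa\neq0$, the claim follows.

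The functions $\psi_*$ and $\psi_{B,i}$, together with the constant function, span all functions of a subset of $[M]$. A constant factor amounts to omitting a time point. Hence the law of $(A_1,\dots,A_k)$ is shared. In particular, so is
$$
\Pr\big(f_{m_j}(t_j)\in O_j\text{ for all }j\big)
$$
for all $m_j$ and $O_j$. The law of $(f_{m_1}(t_1),\dots,f_{m_k}(t_k))$ is thus shared at admissible times, and by continuity at all $t_1\le\dots\le t_k$. This proves $\tilde\Lambda=\Lambda$.

*Step 5: (G1) holds almost everywhere.* The group $\Gamma$ is trivial when all rates are distinct. The functions $\alpha_A^TJ_A\mathbf 1$ and $\det(\lambda_AI-K_B)$ are real-analytic on the connected set of positive rates. It suffices to show that none of those appearing in (G1) vanishes identically.

For the first, let all rates from $A$ to $A^c$ equal $x$, and let all rates from $A^c$ to $A$ equal one. If $\alpha_A^TJ_A\mathbf 1=0$, summing the eigenvector equations over each block gives $x|A^c|=\lambda_A=|A|$. This fails for all but one $x$.

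For the second, trivial $B$ cause no difficulty, since $\lambda_A>0$. If $B\notin\{A,A^c\}$ is nontrivial, some $m\in A$ and $h\in A^c$ lie both in $B$ or both in $B^c$. Let $q_{mh}=q_{hm}\to\infty$ with the other rates fixed. Then $\lambda_A\ge q_{mh}\to\infty$, while $K_B$ does not change. ∎

## Appendix D Proof of Identifiability for $\mathcal L$

*Proof of Theorem 2.* We use the notation of Lemma 4. We first show that the law, restricted to $S$, of
$$
\big(V,\ Q^{\sigma_1},\ \sigma_1^{-1}z(0),\ \rho_2,\dots,\rho_k\big) \tag{D1}
$$
is shared. Note that $\pi_{\sigma_1(a)}=\Pr(\sigma_1^{-1}z(0)=a\mid f)$.

*Case (a).* Write $G_j=Q^{\tau_j}$. On the event in (B1), $\rho_j$ lies in $\tau_{j-1}^{-1}\Gamma\tau_j$. The permutation matrices of this set are linearly independent. On this set, the indicator of any one element is therefore a linear function of the entries of $\Pi_{\rho_j}$. Taking the corresponding linear combinations of (B1), and summing over $G_2,\dots,G_k$, proves the claim.

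*Case (b).* Summing (B1) over $G_j$ and $a_j$ for $j\ge2$ shows that the law of the first three entries of (D1) is shared. It remains to express the $\rho_j$ as Borel functions of $V$ common to both models. We follow the curves through their crossings as in Huang et al. (2013).

Let $f$ and $g$ satisfy (T) and have the same $V$. Their meeting times are locally finite. By continuity, $f(t)$ and $g(t)$ agree as multisets for all $t$. Hence $g=f^\tau$ between consecutive meeting times, with $\tau$ depending on the interval.

Let $\tau_-$ and $\tau_+$ be the permutations on the two sides of a meeting time $t$. Suppose that $\tau_-(m)\ne\tau_+(m)$. Then $f_{\tau_-(m)}(t)=g_m(t)=f_{\tau_+(m)}(t)$, so $g_m$ also meets another curve of $g$ at $t$. By (T) all three curves are differentiable there, and
$$
f_{\tau_-(m)}'(t)=g_m'(t)=f_{\tau_+(m)}'(t).
$$
This contradicts (T). Thus $g=f^\tau$ for a single $\tau$, and $f$ and $g$ have the same $\rho_j$.

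Choose a Borel set of curves that satisfy (T) and that has full measure in both models. Split its intersection with $S$ according to $(\rho_2,\dots,\rho_k)$. The images of the pieces under $f\mapsto V$ are finitely many disjoint analytic sets. By Lusin's separation theorem (Kechris 1995, Theorem 14.7), they lie in disjoint Borel sets. This proves the claim.

*Conclusion.* On $S$, the values $f^{\sigma_1}(t_j)=v(t_j)^{(\rho_2\cdots\rho_j)^{-1}}$ are functions of (D1). For bounded measurable $F$, the substitution $\gamma=\sigma_1\tau$ gives
$$
\sum_{\gamma\in\Gamma}F\big(\gamma^{-1}z(0),(f^\gamma(t_j))_j\big)=\sum_{\tau:\,(Q^{\sigma_1})^\tau=Q}F\big(\tau^{-1}\sigma_1^{-1}z(0),((f^{\sigma_1})^\tau(t_j))_j\big).
$$
The right side is a function of (D1). So $\mathcal L$ and $\tilde{\mathcal L}$ agree on every event that involves only the initial state and $f(t_1),\dots,f(t_k)$ and is contained in $S$.

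As $k\ge1$ and the rational times vary, these events form a $\pi$-system. On the set of curves satisfying (C3), countably many of them cover the space. They also generate its Borel sets, because each $f(t)$ is a limit of values at separated rational times. Hence $\tilde{\mathcal L}=\mathcal L$. ∎

*Proof of Corollary 1.* Suppose that only the identity fixes state 1. The vectors $\Pi_\gamma e_1$, $\gamma\in\Gamma$, are then distinct unit vectors, so Theorem 2(a) applies. The first marginals of $\mathcal L=\tilde{\mathcal L}$ show that $\tilde z(0)$ lies in the $\Gamma$-orbit of 1. A further relabeling within $\Gamma$ makes $\tilde z(0)=1$ and leaves $\tilde{\mathcal L}$ unchanged. Conditioning the symmetrized laws on initial state 1 gives $\tilde\Lambda=\Lambda$.

Conversely, let $\gamma\in\Gamma$ fix state 1 and differ from the identity. Let $\Lambda$ be a point mass at distinct constant curves. Then $(\Lambda+\Lambda^\gamma)/2$ gives the same symmetrized law, but it is not a relabeling of $\Lambda$. ∎

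## Appendix E Proof of Identifiability for the Covariance Structures

Distinct Gaussian laws are linearly independent (Yakowitz and Spragins 1968). This includes degenerate laws. Indeed, given finitely many of them, project onto a direction in which their mean–variance pairs are distinct. The resulting moment generating functions have different orders of growth at $+\infty$. For laws of processes, first restrict to finitely many times at which the laws differ.

Suppose that the models are equivalent. Let $f^{(1)},f^{(2)},\dots$ be independent copies of $f$, independent of $z$, and put
$$
F_m(t)=\big(f_m^{(i)}(t)\big)_{i\ge1}\in(\mathbb R^d)^{\mathbb N}.
$$
At times $t_1,\dots,t_n$, the signal $X$ has law $\sum_c\Pr(c)\,\mathcal N_c$. Here $c$ runs over state sequences, and $\mathcal N_c$ is the Gaussian law of $(f_{c_j}(t_j))_j$. By linear independence, the mixing measure $\sum_c\Pr(c)\,\delta_{\mathcal N_c}$ is shared. Hence so is $\sum_c\Pr(c)\,\mathcal N_c^{\otimes\mathbb N}$, which is the law of $(F_{z(t_j)}(t_j))_j$. The replicated signals therefore have the same law.

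The replicated curves almost surely never meet. To see this, fix $m\ne h$. By (3) and continuity, every $t$ has a neighborhood on which $f_m-f_h$ has no zero with positive probability. Almost surely, some copy has this property. Countably many such neighborhoods cover $\mathcal T$.

The proofs of Theorems 1(a) and 2(b) thus apply to $F$. After relabeling, $\tilde Q=Q$, and projection onto the first copy gives
$$
\sum_{\gamma\in\Gamma}\boldsymbol\pi^\gamma\otimes\Lambda^\gamma=\sum_{\gamma\in\Gamma}\tilde{\boldsymbol\pi}^\gamma\otimes\tilde\Lambda^\gamma .
$$
Linear independence forces $\tilde\Lambda=\Lambda^\gamma$ for some $\gamma\in\Gamma$. Relabel within $\Gamma$ so that $\tilde\Lambda=\Lambda$. Comparing the coefficients of $\Lambda$ gives $\sum_{\Gamma_0}\boldsymbol\pi^\gamma=\sum_{\Gamma_0}\tilde{\boldsymbol\pi}^\gamma$. If both initial distributions are point masses, they lie in one $\Gamma_0$-orbit, and a last relabeling makes them equal.

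For the converse, relabeling by an element of $\Gamma_0$ changes only $\boldsymbol\pi$, and the law of $y$ is linear in $\boldsymbol\pi$. That law therefore depends on $\boldsymbol\pi$ only through its $\Gamma_0$-average. ∎

## Appendix F Proof of Identifiability for Fixed Curves

*Proof of Theorem 4(a).* We remove the noise by the method of Kotlarski (1967); see also Gassiat and Rousseau (2016). Let $\varphi$, $\xi_s$ and $\xi_{s,t}$ be the characteristic functions of $\nu$, $X(s)$ and $(X(s),X(t))$. The last two are entire, and $\xi_{s,t}(u,w)\varphi(u)\varphi(w)$ is shared. Letting $t\downarrow s$ shows that $\xi_s(u+w)\varphi(u)\varphi(w)$ is shared.

Take the value and the gradient at $w=0$, and use $\nabla\varphi(0)=0$. It follows that $\varphi\,\xi_s$ and $\varphi\,\nabla\xi_s$ are shared. Hence $\nabla\xi_s/\xi_s$ is shared near zero, and $\xi_s$ is shared everywhere. Its zero set is nowhere dense, so $\varphi$ is shared. Finally, $\xi_{s,t}$ is shared near zero and therefore everywhere.

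Every $p_m(t)$ is positive, so the support of $X(t)$ is $\{f_1(t),\dots,f_M(t)\}$. Counting its points at separated times gives $\tilde M=M$. Let $\mathcal I$ be an open interval on which $f$ is separated. By continuity, $\tilde f=f$ on $\mathcal I$ after one relabeling.

For $s<t$ in $\mathcal I$, the numbers $p_m(s)P_{mh}(t-s)$ are then shared. Hence so are $p(s)$, $Q=P'(0)$ and $\boldsymbol\pi^T=p(s)^TP(-s)$. Now fix $s\in\mathcal I$. For any other $t\in\mathcal T$,
$$
\mathrm E\big[X(t)\,\mathbb I(X(s)=f_m(s))\big]=
\begin{cases}
p_m(s)\sum_hP_{mh}(t-s)f_h(t),&t>s,\\
\sum_hp_h(t)P_{hm}(s-t)f_h(t),&t<s.
\end{cases}
$$
Both linear systems are invertible, so $\tilde f(t)=f(t)$. ∎

*Proof of Theorem 4(b).* Necessity was shown in Section 5.2. For sufficiency we adapt the similarity argument for aggregated Markov processes (Kienker 1989; Larget 1998) to aggregations that vary in time. Let $M\ge2$, and let $\tilde\Theta$ be equivalent to $\Theta$ with $\tilde M\le M$.

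*Step 1: cuts.* Call $(A,\tilde A)$ a *cut* if $A$ is nontrivial and there are a Borel set $O$ and an open interval throughout which
$$
A=\{m:f_m(t)\in O\},\qquad \tilde A=\{m:\tilde f_m(t)\in O\}.
$$
If the $f_h(t)$ are not all equal, a small ball around $f_m(t)$ shows that
$$
\big(\{h:f_h(t)=f_m(t)\},\ \{h:\tilde f_h(t)=f_m(t)\}\big) \tag{F1}
$$
is a cut. To each cut attach the unital algebra $\mathcal A$ of pairs $(W,\tilde W)$ generated by
$$
\big(P(t)D_AP(-t),\ \tilde P(t)D_{\tilde A}\tilde P(-t)\big),\qquad t\in\mathbb R .
$$
By (G2), the first component ranges over all matrices.

Given two cuts, possibly equal, shrink their intervals until they are disjoint, and number them in time order. Consider the probability that $X$ lies in the respective sets $O$ at finitely many times in these intervals. It is a product of the above generators, placed between $\boldsymbol\pi^T$ and $\mathbf 1$. Lemma 1 and analytic continuation in the times give
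$$
\boldsymbol\pi^TW_1W_2\mathbf 1=\tilde{\boldsymbol\pi}^T\tilde W_1\tilde W_2\mathbf 1\quad\text{for all }(W_i,\tilde W_i)\in\mathcal A_i. \tag{F2}
$$

*Step 2: a common similarity.* For one cut, choose $(Y_i,\tilde Y_i)$ and $(Z_j,\tilde Z_j)$ in $\mathcal A$ with $\boldsymbol\pi^TY_i=e_i^T$ and $Z_j\mathbf 1=e_j$. Let $L$ have rows $\tilde{\boldsymbol\pi}^T\tilde Y_i$, and let $R$ have columns $\tilde Z_j\mathbf 1$. Then (F2) gives
$$
W=L\tilde WR\ \text{ on }\mathcal A,\qquad L\mathbf 1=\mathbf 1,\qquad \tilde{\boldsymbol\pi}^TR=\boldsymbol\pi^T .
$$
In particular $LR=I$, so $\tilde M=M$ and $R=L^{-1}$. For two cuts, (F2) now reads
$$
\boldsymbol\pi^TW_1W_2\mathbf 1=\boldsymbol\pi^TW_1L_1L_2^{-1}W_2\mathbf 1
$$
for all $W_1$ and $W_2$. Thus $L_1=L_2$, and one matrix $L$ serves all cuts.

*Step 3: the similarity is a permutation.* The curves are pairwise distinct, so the first components of the cuts (F1) distinguish all states. Their projections $D_A$ generate the diagonal matrices, and each $L^{-1}D_AL=D_{\tilde A}$ is diagonal. Hence each $L^{-1}D_mL$ is a diagonal projection of rank one. So $L$ has one nonzero entry in each row and column, and $L\mathbf 1=\mathbf 1$ makes it a permutation matrix.

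Relabel so that $L=I$. Then $\tilde{\boldsymbol\pi}=\boldsymbol\pi$, $\tilde A=A$ for every cut, and $\tilde W=W$ on $\mathcal A$. The algebra $\mathcal A$ is invariant under conjugation by $(P(u),\tilde P(u))$. Differentiating at $u=0$ shows that $Q-\tilde Q$ commutes with all matrices. It also annihilates $\mathbf 1$, so $\tilde Q=Q$.

By (F1), $\tilde f(t)=f(t)$ whenever the $f_h(t)$ are not all equal. When they are all equal, $X(t)$ is constant and the same conclusion holds.

*Step 4: (G2) holds almost everywhere.* The matrices $P(t)D_AP(-t)$ have the same span as $D_A$, $[Q,D_A]$, $[Q,[Q,D_A]],\dots$, where $[\cdot,\cdot]$ is the commutator. Suppose that $M^2$ products of these commutators form a basis for one $Q$. Their determinant is then a nonzero polynomial in the rates, so they form a basis for almost every $Q$. One example for each $A$ therefore suffices.

Number the states so that $A=\{1,\dots,a\}$, and take the birth–death chain with unit rates. The generated algebra is closed under $W\mapsto[Q,W]$. It contains
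$$
-D_A[Q,D_A]=e_ae_{a+1}^T\qquad\text{and}\qquad[Q,D_A]D_A=e_{a+1}e_a^T .
$$
It therefore contains $D_a$ and $D_{a+1}$, and so $D_{\{1,\dots,a-1\}}$ and $D_{\{1,\dots,a+1\}}$. Repeating the argument yields all $e_ie_{i\pm1}^T$, which generate every matrix. ∎
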